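# The Number of Spin Factors Needed to Approximate a Smooth Strongly Convex Recourse Function

Claude

*Autonomous unpublished manuscript*

**Abstract** The iteration bounds of barrier methods for two-stage stochastic programs in spin factors depend on the number of second-order cones and not on their dimensions. We ask how small this number can be made by reformulating the expected recourse function. We show that every strongly convex function with Lipschitz gradient on a cube of fixed dimension $n$ is within $\epsilon$ of the value function of one program with $O(\ln(1/\epsilon)/\ln\ln(1/\epsilon))$ second-order cones. This order is optimal in the worst case, even if infinite-dimensional cones are allowed. With cones of bounded dimension, the worst case requires a power of $1/\epsilon$. Our cones have dimension $O(\epsilon^{-n/2})$, so the result concerns formulations and not running time. We apply it to a stochastic linear-quadratic regulator with constrained controls.

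**Keywords** Spin factors · Second-order cone programming · Stochastic programming · Extended formulations · Metric entropy

**Mathematics Subject Classification** 41A46 · 52A27 · 90C15 · 90C25 · 90C48

## 1 Introduction

Interior-point methods for second-order cone programming extend to Hilbert spaces with no loss in their iteration bounds [1, 2]. For a real Hilbert space $\mathcal H$, the *spin factor* $\mathcal S=\mathbb R\times\mathcal H$ has the inner product $\boldsymbol x\bullet\boldsymbol y=x_0y_0+\langle\bar x,\bar y\rangle$, the identity $\boldsymbol e=(1,0)$, and the second-order cone $\{\boldsymbol y:y_0\ge\|\bar y\|\}$. In a product of spin factors, $\boldsymbol y\succeq0$ means that every block lies in its cone.

Alzalg [1] studied two-stage problems with $r_1$ first-stage cones and $K$ scenarios. Scenario $k$ contributes the recourse function

$$\bar\rho^{(k)}(\boldsymbol x)=\inf\big\{\boldsymbol d^{(k)}\bullet\boldsymbol y:\ \mathcal W^{(k)}\boldsymbol y=h^{(k)}-\mathcal T^{(k)}\boldsymbol x,\ \ \boldsymbol y\in\hat{\mathcal G},\ \ \boldsymbol y\succeq0\big\},\tag{1}$$

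where $\hat{\mathcal G}$ is a closed subspace of a product of $r_2$ spin factors. The short-step bound given there is $O(\sqrt{r_1+Kr_2}\,\ln(\mu^0/\epsilon))$, where $\mu^0$ is the initial barrier parameter. It charges for each cone and charges nothing for dimension.

The number $Kr_2$, however, belongs to one formulation of the expected recourse function. If dimension is free, how many cones does the function itself need?

We determine the order of this number for functions of $n$ variables that are strongly convex and have a Lipschitz gradient. Conditions under which expected recourse is strongly convex are given in [3]. Let $r(f,\epsilon)$ be the least number of cones in a program whose value function is within $\epsilon$ of $f$ on $[0,1]^n$. Let $\mathcal F_\kappa$ be the class of $1$-strongly convex functions on this cube with $\kappa$-Lipschitz gradient. For fixed $n$ and $\kappa>1$, we prove that as $\epsilon\to0$,

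$$\Big(\frac n2-o(1)\Big)\frac{\ln(1/\epsilon)}{\ln\ln(1/\epsilon)}\ \le\ \sup_{f\in\mathcal F_\kappa}r(f,\epsilon)\ \le\ \frac{(n+1)^4}{2}\,\frac{\ln(1/\epsilon)}{\ln\ln(1/\epsilon)}.\tag{2}$$

The upper bound assumes no algebraic description of $f$, and it does not involve the number of scenarios. The lower bound holds for one function and all small $\epsilon$.

We review the closest earlier results in order of appearance. In 1974 and 1975, Dudley [4] and Bronshtein and Ivanov [5] obtained polyhedral approximations of size $O(\epsilon^{-n/2})$ for convex bodies in $\mathbb R^{n+1}$. In 2001, Ben-Tal and Nemirovski [6] showed that, with auxiliary variables, the disc needs $\Theta(\ln(1/\epsilon))$ linear inequalities. In 2019, Fawzi, Saunderson and Parrilo [7] approximated the logarithm on a fixed interval with $O(\sqrt{\ln(1/\epsilon)})$ small cones. Obstructions to exact second-order cone formulations were found by Fawzi [8] and Saunderson [9]. In 2025, Scheiderer [10] proved that exact formulations exist for compact convex semialgebraic sets with Nash-smooth, strictly positively curved boundary.

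The small formulations in these works use the special form of the set or function. For arbitrary members of $\mathcal F_\kappa$, the earlier bounds known to us are powers of $1/\epsilon$. By (2), each member needs asymptotically fewer cones than the disc needs linear inequalities. Iteration bounds independent of $K$ are available from the universal barrier [11] and, under a probabilistic assumption, from weighted barriers [12]. Neither approach reduces the number of cones.

The main difficulty is the factor $\ln\ln(1/\epsilon)$. We decompose the gap between $f$ and its tangent planes over grids whose meshes decrease by a large factor $q$. There are about $\ln(1/\epsilon)/\ln q$ grids, and each needs about $q^n$ cones. We show that the same cones can serve many grids, so that these two numbers are added instead of multiplied. The resulting interference between grids is then cancelled without adding more cones.

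Several ingredients are borrowed. The passage from a factorization to a formulation is due to Yannakakis [13] and to Gouveia, Parrilo and Thomas [14]. Coloring nets and grouping scales into residue classes comes from the proof of Assouad's embedding theorem [15]. The lower bound follows the rescale-and-count method of [16, 17], applied to the bump functions of [18]. That method depends on dimension, so we count weighted least-squares values instead of coefficients. Power series on dyadic boxes of weights were used in a similar way in [19].

Section 2 introduces the norms we use, and Section 3 formulates the problem. Section 4 constructs the decomposition, and Section 5 merges its pieces into few cones. Sections 6 and 7 prove the two bounds. Section 8 treats a control problem, and Section 9 concludes. Appendix A proves a technical lemma.

## 2 Factorization norms

In this section, we introduce a norm that measures a kernel at all scales.

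Let $X=[0,1]^n$, let $|\cdot|$ be the Euclidean norm, and put $B(z,h)=\{x\in X:|x-z|\le h\}$. For a map $U$ from a subset of $X$ into a Hilbert space, define

$$\|U\|_h:=\max\{\sup\|U\|,\ h\operatorname{Lip}(U)\}.$$

We use the following elementary rules without comment.

- If $h\le h'$, then $\|U\|_h\le\|U\|_{h'}\le(h'/h)\|U\|_h$.
- We have $\|U\otimes V\|_h\le2\|U\|_h\|V\|_h$ and $\|U\oplus V\|_h^2\le\|U\|_h^2+\|V\|_h^2$.
- If at most $k$ of the maps $U_i$ are nonzero at each point, then $\|\bigoplus U_i\|_h\le\sqrt{2k}\max\|U_i\|_h$ and $\|\sum U_i\|_h\le2k\max\|U_i\|_h$.
- A map on $B(z,h)$ extends to $X$ with the same norms, by composition with the nearest-point projection.

A *kernel* is a function $E:X\times X\to\mathbb R$. Its usual factorization norm $\gamma_2(E)$ is the infimum of $\sup\|U\|\cdot\sup\|V\|$ over all representations $E(x,y)=\langle U(x),V(y)\rangle$. We also define

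$$\|E\|_*:=\sup_{z\in X,\ h>0}h^{-2}\inf\big\{\|U\|_h\|V\|_h:\ E(x,y)=\langle U(x),V(y)\rangle\text{ on }B(z,h)^2\big\}.$$

Both satisfy the triangle inequality, as one sees by balancing the factors and taking direct sums. Taking $h=\sqrt n$ gives $\gamma_2(E)\le n\|E\|_*$.

The following estimate is proved in Appendix A.

**Lemma 1** *Let $E(x,y)=\sum_i a_i(x)b_i(y)\|v_i(x)-v_i(y)\|^2$, where at most $k$ of the $a_i$ and at most $k$ of the $b_i$ are nonzero at each point. If $\|a_i\|_\ell\le\alpha$, $\|b_i\|_\ell\le\beta$ and $\|v_i\|_\ell\le\omega$ for all $i$, then $\|E\|_*\le288\,k\alpha\beta\omega^2/\ell^2$.*

## 3 Formulation

In this section, we define the cone count and reduce its upper bound to a kernel identity.

**Definition 1** An *$r$-cone function* is a function

$$\rho(x)=\inf\{t:(x,t,\boldsymbol y)\in\mathcal L,\ \boldsymbol y\succeq0\},$$

where $\mathcal L$ is an affine subspace of $\mathbb R^n\times\mathbb R\times\mathcal S_1\times\dots\times\mathcal S_r$ and the $\mathcal S_i$ are arbitrary spin factors. The *total dimension* of this formulation is $\sum_i\dim\mathcal S_i$. We write $r(f,\epsilon)$ for the least $r$ such that some $r$-cone function satisfies $|\rho-f|\le\epsilon$ on $X$.

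This definition allows free variables and any number of equations. A linear inequality counts as one cone. A sum of $K$ functions (1), viewed as a function of $n$ real parameters, is a $Kr_2$-cone function.

For differentiable $f$, put

$$D(x,y):=f(y)-f(x)-\nabla f(x)^{\mathsf T}(y-x).$$

**Assumption 1** *The function $f$ belongs to $\mathcal F_\kappa$. That is, $\nabla f$ is $\kappa$-Lipschitz on $X$ and $D(x,y)\ge\frac12|x-y|^2$ on $X\times X$.*

It follows that $D(x,y)\le\frac\kappa2|x-y|^2$. Throughout, $L:=\ln(1/\epsilon)$.

**Proposition 1** *Let Assumption 1 hold. Suppose that on $X\times X$,*

$$D(x,y)=\sum_{c=1}^{r}w_c(x)\big(1-\langle v_c(x),v_c(y)\rangle\big)+\langle u(x),v_0(y)\rangle,\tag{3}$$

*where $w_c\ge0$, $\|u\|\le\epsilon$, and $\|v_c\|\le1$ for $0\le c\le r$. Then $r(f,\epsilon)\le r+2$. The approximation is the value function of one problem of the form (1), with cones of dimension $O(\epsilon^{-n/2})$.*

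*Proof* Let $y_1,\dots,y_N$ be the grid in $X$ of mesh $1/\lceil\sqrt{\kappa n/\epsilon}\,\rceil$. Let $\rho(x)$ be the minimum of $\sum_k\theta_kf(y_k)$ over $\theta\in\mathbb R^N$ subject to

$$\sum_k\theta_k=1,\qquad\sum_k\theta_ky_k=x,\qquad|\theta|\le1,\qquad\Big\|\sum_k\theta_kv_c(y_k)\Big\|\le1\quad(0\le c\le r).$$

The constraint $|\theta|\le1$ makes $\theta$ part of the conic variable, so this problem has the form (1). Each cone can be taken of dimension at most $N+1$.

For feasible $\theta$, the objective equals $f(x)+\sum_k\theta_kD(x,y_k)$. By (3), this is at least $f(x)-\epsilon$. Conversely, write $x$ as a convex combination of the vertices of its grid cube. The coefficients are feasible and have objective value at most $f(x)+\epsilon/2$. □

## 4 Decomposition

In this section, we write $D$ as a sum of local pieces. The decomposition can also absorb a small prescribed error.

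In Sections 4–6, Assumption 1 is in force. The letter $C$ denotes constants that depend only on $n$ and $\kappa$ and may change from line to line. The integer $q$ is larger than a suitable such constant, $1\le J\le q^{n+1}$, and $\ell_j:=q^{-j}$ for $0\le j\le J$.

The *nodes of level $j$* are the points of $Z_j:=X\cap\ell_j\mathbb Z^n$. Nodes of different levels are regarded as distinct. Give this grid the standard Freudenthal triangulation, and let $\Lambda_z$ be $4(n+1)$ times the piecewise linear hat function of $z\in Z_j$. At each point, at most $n+1$ of these functions are nonzero, and one of them is at least $4$. Hence

$$\phi_z:=\frac{(\Lambda_z-3)_+}{\sum_{z'\in Z_j}(\Lambda_{z'}-3)_+}$$

is a partition of unity. Both $\Lambda_z$ and $\phi_z$ vanish outside $B(z,\sqrt n\,\ell_j)$, and $\|\Lambda_z\|_{\ell_j},\|\phi_z\|_{\ell_j}\le C$.

We first separate the variables of $D$ near a node $z\in Z_j$. We have the identity

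$$D(x,y)=D(z,y)+D(x,z)+(\nabla f(z)-\nabla f(x))^{\mathsf T}(y-z).$$

On $B(z,\sqrt n\,\ell_j)$, the map

$$x\mapsto\big(D(x,z)/\ell_j^2,\ (\nabla f(z)-\nabla f(x))/\ell_j\big)\in\mathbb R^{n+1}$$

has $\|\cdot\|_{\ell_j}$-norm at most $C$. Its range therefore lies in a fixed simplex, with vertices $(\alpha_i,\beta_i)\in\mathbb R\times\mathbb R^n$. Let $\lambda_{z,i}(x)$ be its barycentric coordinates. Then $\|\lambda_{z,i}\|_{\ell_j}\le C$, and for $x$ in this ball and all $y\in X$,

$$D(x,y)=\sum_{i=1}^{n+2}\lambda_{z,i}(x)D_{z,i}(y),\qquad D_{z,i}(y):=D(z,y)+\alpha_i\ell_j^2+\ell_j\beta_i^{\mathsf T}(y-z).\tag{4}$$

Fix $M\ge4\sqrt n$, depending only on $n$ and $\kappa$, so large that

$$\tfrac14|y-z|^2\le D_{z,i}(y)\le\kappa|y-z|^2\qquad\text{whenever }|y-z|\ge M\ell_j.\tag{5}$$

Let $\chi(t):=1-\min\{1,(t-1)_+\}^2$. This function equals $1$ for $t\le1$ and $0$ for $t\ge2$, and both $\chi$ and $\sqrt{1-\chi}$ are Lipschitz. For $z\in Z_j$, put

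$$H_j:=9\kappa M^2\ell_j^2,\qquad\chi_z(y):=\chi\Big(\frac{|y-z|}{M\ell_j}\Big),\qquad u_z(y):=\min\Big\{\frac{|y-z|^2}{8},\,H_j\Big\}.$$

Define the truncated kernels and the cutoffs

$$D_j(x,y):=\sum_{z\in Z_j}\phi_z(x)\big[\chi_z(y)D(x,y)+(1-\chi_z(y))u_z(y)\big],$$

$$\Theta_j(x,y):=\sum_{z\in Z_j}\phi_z(x)\,\chi\Big(\frac{|y-z|}{4M\ell_j}\Big).$$

Note that $D_0=D$ and $\Theta_0=1$.

**Definition 2** A *tile* $\nu$ consists of a node $z=z_\nu$ of some level $j\ge1$, a *weight* $a_\nu:X\to[0,\infty)$, and a *field* $\xi_\nu$ from $X$ into the unit ball of a Hilbert space. Its *core* is $\{\Lambda_z>2\}$, its *halo* is $B(z,10\kappa M\ell_{j-1})$, and its kernel is

$$T_\nu(x,y):=a_\nu(x)\big(1-\langle\xi_\nu(x),\xi_\nu(y)\rangle\big).$$

The core is contained in the halo. Our tiles will have the following properties.

- **(T1)** Each node carries at most $\pi_n:=n^2+3n+3$ tiles.
- **(T2)** The weight vanishes wherever $\phi_z$ does, and $\|a_\nu\|_{\ell_j}\le q^C\ell_j^2$.
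- **(T3)** The field has norm one where $\phi_z>0$ and vanishes outside the halo. Both $\xi_\nu$ and $(1-\|\xi_\nu\|^2)^{1/2}$ have $\|\cdot\|_{\ell_j}$-norm at most $q^C$.

**Lemma 2** *There is a family of nodes and weights satisfying (T1) and (T2) with the following property. For every $0<\eta\le q^{-3}$ and every kernel $E$ with $\|E\|_*\le\eta$, there are fields satisfying (T3) such that*

$$\sum_\nu T_\nu=D-D_J-(1-\Theta_J)E+E',\qquad\|E'\|_*\le q^C\eta^2.\tag{6}$$

*Proof* Fix $j\ge1$ and $z\in Z_j$. Write $\ell=\ell_j$ and $d=|y-z|$.

*Main tiles.* Call $z'\in Z_{j-1}$ a parent of $z$ if $\phi_z\phi_{z'}\not\equiv0$. In that case $\Lambda_{z'}(z)\ge3-C/q>0$, so $z$ has at most $n+1$ parents. Also $|z-z'|\le2\sqrt n\,\ell_{j-1}$, so $\chi_{z'}=1$ wherever $\chi_z>0$.

For each parent $z'$ and each $i\le n+2$, put

$$b:=\chi_{z'}D_{z,i}+(1-\chi_{z'})u_{z'}-u_z-\ell^2,\qquad H':=H_{j-1}-H_j-\ell^2.$$

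Then $\|b\|_\ell\le q^C\ell^2$, and $b=H'$ outside the halo. We claim that

$$\ell^2\le b\le\tfrac32H'\qquad\text{for }d\ge M\ell.\tag{7}$$

For the lower bound, (5) gives $D_{z,i}-u_z\ge d^2/8\ge2\ell^2$. Where $\chi_{z'}<1$, we also have $u_{z'}-u_z\ge M^2q^2\ell^2/8-H_j\ge2\ell^2$. For the upper bound, $\chi_{z'}>0$ implies $d\le3M\ell_{j-1}$, and then $D_{z,i}\le H_{j-1}$ by (5). Thus $b\le H_{j-1}\le\frac32H'$.

Create a tile with

$$a_\nu:=H'\phi_z\phi_{z'}\lambda_{z,i},\qquad\xi_\nu:=1-(1-\chi_z)b/H'\in[-\tfrac12,1].$$

Property (T2) is clear. By (7),

$$\sqrt{1-\xi_\nu^2}=\sqrt{1-\chi_z}\ \sqrt{(1+\xi_\nu)\max\{b,\ell^2\}/H'},$$

and the last radicand is at least $q^{-C}$. This gives (T3).

The kernel of this tile is $(\phi_z\phi_{z'}\lambda_{z,i})(x)\,(1-\chi_z(y))b(y)$. Since $\chi_{z'}=1$ wherever $\chi_z>0$,

$$(1-\chi_z)(b+\ell^2)=\big[\chi_{z'}D_{z,i}+(1-\chi_{z'})u_{z'}\big]-\big[\chi_zD_{z,i}+(1-\chi_z)u_z\big].$$

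Sum over $i$, $z'$ and $z$, using (4). The main tiles of level $j$ add up to

$$D_{j-1}-D_j-\ell^2\sum_{z\in Z_j}\phi_z(x)(1-\chi_z(y)).\tag{8}$$

*Correction tiles.* Put $E_j:=(\Theta_{j-1}-\Theta_j)E$. If $\phi_z(x)>0$, then $E_j(x,y)=0$ unless $3M\ell\le d\le9M\ell_{j-1}$. Choose a function $\psi$ of $y$ with $\|\psi\|_\ell\le1$ that equals $1$ on this range and vanishes for $d\le2M\ell$ and for $d\ge10M\ell_{j-1}$.

The defining sums of $\Theta_{j-1}$ and $\Theta_j$ are factorizations whose factors have $\|\cdot\|_\ell$-norm at most $C$. Tensor them with a factorization of $E$ on $B(z,10M\ell_{j-1})$. After rescaling, we obtain on this ball

$$E_j(x,y)=\ell^2\langle U(x),V(y)\rangle,\qquad\|V\|_\ell\le\tfrac12,\qquad\|U\|_\ell\le Cq^2\eta\le\tfrac12.$$

Extend $U$ and $V$ to $X$, and put $\hat U_z:=\big((1-\|U\|^2)^{1/2},U\big)$. Create one tile with

$$a_\nu:=\ell^2\phi_z,\qquad\xi_\nu:=\chi_z\hat U_z+\psi\cdot(0,V).$$

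Because $\chi_z\psi=0$, we have $1-\|\xi_\nu\|^2=(1-\chi_z^2)(1-\psi^2\|V\|^2)$. Hence (T2) and (T3) hold. Where $\phi_z(x)>0$ we have $\xi_\nu(x)=\hat U_z(x)$, and therefore

$$T_\nu=\phi_z(x)\Big[\ell^2(1-\chi_z(y))-E_j(x,y)+\frac{\ell^2}{2}\chi_z(y)\|\hat U_z(x)-\hat U_z(y)\|^2\Big].\tag{9}$$

Sum (9) over $z\in Z_j$. The first terms cancel the last sum in (8), and the second terms give $-E_j$. By Lemma 1 with $v_z=\hat U_z-(1,0)$, the third terms give a kernel of $\|\cdot\|_*$-norm at most $Cq^4\eta^2$. Summing over $j$ proves (6).

Each node carries at most $(n+1)(n+2)+1=\pi_n$ tiles, and no weight depends on $E$. □

## 5 Merging

In this section, we let one cone carry many tiles, including tiles of different levels.

**Lemma 3** *Let $2\le m\le q$ be an integer, and take the nodes and weights of Lemma 2. There are functions $w_1,\dots,w_r\ge0$, with*

$$r\le(n+1)\pi_nJ+Cmq^n,$$

*such that for every choice of fields satisfying (T3) there are unit vector fields $v_c$ with*

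$$\sum_{c=1}^rw_c(x)\big(1-\langle v_c(x),v_c(y)\rangle\big)=\sum_\nu T_\nu+G,\qquad\|G\|_*\le q^{C-m/2}.\tag{10}$$

*The constants $C$ do not depend on $m$.*

*Proof* *Coloring.* Give each residue class of levels modulo $m$ its own palette. Color the tiles greedily, in order of increasing level, subject to two rules:

1. Tiles of the same level and color have disjoint halos.
2. The halo of a tile misses the core of every tile of smaller level and the same color.

For a tile $\nu$ of level $j$, the first rule excludes at most $Cq^n$ colors. Suppose that its halo meets the core of a tile with node $z'$ of level $k\le j-m$. The function $\Lambda_{z'}$ varies by at most $Cq^{1-m}<2$ on this halo, so $\Lambda_{z'}(z_\nu)>0$. The second rule therefore excludes at most $(n+1)\pi_n$ colors for each earlier level in the residue class. Adding the sizes of the $m$ palettes gives the bound on $r$.

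*Fields.* Fix a color $c$. From here on, $j$ and $k$ range over the levels in its residue class. Let $\mathcal N_j$ be the set of tiles of color $c$ and level $j$, and put $A_j:=\sum_{\nu\in\mathcal N_j}a_\nu$. Then $\|A_j\|_{\ell_j}\le q^C\ell_j^2$.

For each tile, put $g_\nu:=\chi(4-\Lambda_{z_\nu})$. This function equals $1$ where $a_\nu>0$ and vanishes outside the core. Define

$$e_j:=\Big((\xi_\nu)_{\nu\in\mathcal N_j},\ \ (g_\nu)_{\nu\in\mathcal N_k,\ k<j},\ \ e_j^0\Big),$$

where the scalar $e_j^0\ge0$ is chosen so that $\|e_j\|\equiv1$.

By the coloring rules, at most one of the listed $\xi_\nu$ and $g_\nu$ is nonzero at any point. So $e_j^0$ is well defined. Moreover, $1-e_j^0$ is the sum of the disjointly supported functions $1-(1-\|\xi_\nu\|^2)^{1/2}$ and $1-(1-g_\nu^2)^{1/2}$. Hence $\|e_j\|_{\ell_j}\le q^C$.

Put $N_j(x,y):=1-\langle e_j(x),e_j(y)\rangle=\frac12\|e_j(x)-e_j(y)\|^2$, and assign to the color $c$ the kernel

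$$\Big(\sum_k\ell_k^{-1/2}A_k(x)\Big)\Big(\sum_j\ell_j^{1/2}N_j(x,y)\Big).\tag{11}$$

With $\Sigma:=\sum_j\ell_j^{1/2}$, this has the form required in (10), for

$$w_c:=\Sigma\sum_k\ell_k^{-1/2}A_k,\qquad v_c:=\Sigma^{-1/2}\bigoplus_j\ell_j^{1/4}e_j.$$

The function $w_c$ does not depend on the fields.

*Interference.* Expand (11) into the terms $(\ell_j/\ell_k)^{1/2}A_k(x)N_j(x,y)$. There are three cases.

Suppose that $k=j$. If $\nu\in\mathcal N_j$ and $a_\nu(x)>0$, then the only nonzero block of $e_j(x)$ is $\xi_\nu(x)$. The term therefore equals $\sum_{\nu\in\mathcal N_j}T_\nu$.

Suppose that $k>j$. Then $\|A_k\|_{\ell_j}\le q^C\ell_j\ell_k$. By Lemma 1 with $\ell=\ell_j$, the $\|\cdot\|_*$-norm of the term is at most

$$q^C(\ell_j/\ell_k)^{1/2}\,\ell_k/\ell_j=q^C(\ell_k/\ell_j)^{1/2}\le q^{C-m/2}.$$

Suppose that $k<j$. If $\nu\in\mathcal N_k$ and $a_\nu(x)>0$, then $g_\nu(x)=1$, so $N_j(x,y)=1-g_\nu(y)$. Thus the term does not change if we replace $e_j$ by

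$$\tilde e:=\Big((g_\nu)_{\nu\in\mathcal N_k},\ \big(1-\textstyle\sum_{\nu\in\mathcal N_k}g_\nu^2\big)^{1/2}\Big).$$

This field satisfies $\|\tilde e\|_{\ell_k}\le C$. By Lemma 1 with $\ell=\ell_k$, the norm of the term is at most $q^C(\ell_j/\ell_k)^{1/2}\le q^{C-m/2}$.

Over all colors, there are at most $rJ^2\le q^C$ terms with $k\ne j$. Their sum is $G$. □

## 6 Upper bound

In this section, we feed the interference of Lemma 3 back into Lemma 2 and obtain the first main result.

**Theorem 1** *For every $n\ge1$ and $\kappa\ge1$ there is $\epsilon_0>0$ such that, for all $f\in\mathcal F_\kappa$ and $0<\epsilon<\epsilon_0$,*

$$r(f,\epsilon)\le\frac{(n+1)^4}{2}\,\frac{\ln(1/\epsilon)}{\ln\ln(1/\epsilon)}.$$

*The approximation can be taken to be the value function of one problem of the form (1), with cones of dimension $O(\epsilon^{-n/2})$.*

*Proof* Take

$$q:=\big\lfloor(L/\ln^2L)^{1/n}\big\rfloor,\qquad J:=\big\lceil L/(2\ln q)\big\rceil+1.$$

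Then $J=(n/2+o(1))L/\ln L$, $q^n=o(J)$ and $\ell_J^2\le\epsilon/q^2$. Also $J\le q^{n+1}$ for small $\epsilon$.

Let $C_1\ge2$ be an integer that can serve as $C$ in both (6) and (10). Put $\eta:=q^{-C_1-1}$ and $m:=4C_1+4$. For each kernel $E$ with $\|E\|_*\le\eta$, Lemmas 2 and 3 give unit fields such that

$$\sum_cw_c(x)\big(1-\langle v_c(x),v_c(y)\rangle\big)=D-D_J+\Theta_JE-E+E^+.\tag{12}$$

Here $E^+:=E'+G$ satisfies

$$\|E^+\|_*\le q^{C_1}(\eta^2+q^{-m/2})=2\eta/q\le\eta.$$

Start from $E^{(0)}=0$, and set $E^{(t+1)}:=(E^{(t)})^+$. Average (12) over $t=0,\dots,T-1$. The functions $w_c$ are the same at every step. The left side therefore keeps its form, with the unit fields $T^{-1/2}\bigoplus_tv_c^{(t)}$. The right side telescopes to $D-R$, where

$$R:=D_J-\Theta_J\bar E-E^{(T)}/T,\qquad\bar E:=\frac1T\sum_{t<T}E^{(t)},\qquad\|\bar E\|_*\le\eta.$$

We now bound $\gamma_2(R)$. By (4),

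$$D_J=H_J+\sum_{z\in Z_J}\sum_i(\phi_z\lambda_{z,i})(x)\,\big[\chi_zD_{z,i}+(1-\chi_z)u_z-H_J\big](y).$$

Each bracket is bounded by $C\ell_J^2$ in absolute value and vanishes outside $B(z,C\ell_J)$. These balls have bounded overlap, so $\gamma_2(D_J)\le C\ell_J^2$. Factoring $\bar E$ on each ball $B(z,8M\ell_J)$ gives, in the same way, $\gamma_2(\Theta_J\bar E)\le C\eta\ell_J^2$. Finally, $\gamma_2(E^{(T)})\le n\eta$. Hence

$$\gamma_2(R)\le C\epsilon/q^2+n\eta/T<\epsilon$$

for small $\epsilon$ and large $T$.

This is a representation (3). Proposition 1 now gives

$$r(f,\epsilon)\le(n+1)\pi_nJ+Cmq^n+2=\Big(\frac{n(n+1)\pi_n}{2}+o(1)\Big)\frac L{\ln L}.$$

Since $n\pi_n=(n+1)^3-1$, the theorem follows. □

**Corollary 1** *Consider a two-stage problem with $r_1$ first-stage cones. Suppose that its expected recourse on the first-stage feasible set is $f(\mathcal T\boldsymbol x)$, where $f\in\mathcal F_\kappa$ and the continuous affine map $\mathcal T$ sends that set into $X$. For $\epsilon<\epsilon_0$, there is a one-scenario problem with the same first stage and at most $r_1+\frac12(n+1)^4L/\ln L$ cones in total, whose $\epsilon$-optimal first-stage solutions are $3\epsilon$-optimal for the original problem.*

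*Proof* Replace $f$ by the approximation of Theorem 1. This changes the objective by at most $\epsilon$ at every feasible point. □

## 7 Lower bound

In this section, we show that the order in Theorem 1 cannot be improved. Neither infinite dimension nor any fixed finite degree of smoothness helps.

Fix $\kappa>1$ and an integer $s\ge2$. Constants may now also depend on $s$. Fix $\Phi\in C_c^\infty((-\frac12,\frac12)^n)$ with $\Phi(0)>0$ and $\|\nabla^2\Phi\|\le(\kappa-1)/2$. For small $\tau>0$, put $\epsilon:=\Phi(0)\tau^s/5$.

Let $X'\subset X$ be a cube of side at least $L^{-3}$, divided into $N$ cubes of side $\tau$ with centers $x_1,\dots,x_N$. Then

$$\ln N=(n/s)L-O(\ln L),\qquad N\le C\epsilon^{-n/2}.$$

For $\sigma\in\{0,1\}^N$, define

$$f_\sigma(x):=\frac{\kappa+1}{4}|x|^2+\tau^s\sum_k\sigma_k\Phi\Big(\frac{x-x_k}{\tau}\Big)\in\mathcal F_\kappa.$$

If $\sigma_k\ne\sigma_k'$, then $|f_\sigma(x_k)-f_{\sigma'}(x_k)|=5\epsilon$.

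Suppose that an $r$-cone function, with $r\le N$, is within $\epsilon$ of $f_\sigma$ on $X'$. Choose $(x_k,t_k,\boldsymbol y_k)\in\mathcal L$ with $\boldsymbol y_k\succeq0$ and $|t_k-f_\sigma(x_k)|\le2\epsilon$. For every $\theta\in\mathbb R^N$ with $\sum\theta_k=1$,

$$\sum\theta_k\boldsymbol y_k\succeq0\ \text{ and }\ \sum\theta_kx_k\in X'\quad\Longrightarrow\quad f_\sigma\Big(\sum\theta_kx_k\Big)\le\sum\theta_kt_k+\epsilon.\tag{13}$$

We may assume that every block of the mean $N^{-1}\sum\boldsymbol y_k$ equals $\boldsymbol e$. To see this, treat each block separately.

- If the mean is interior to the cone, apply a cone automorphism that sends it to $\boldsymbol e$.
- If it is a nonzero boundary point, all $N$ blocks are nonnegative multiples of it. Replace them by the same multiples of $\boldsymbol e$.
- If it is zero, all $N$ blocks vanish. Replace them by $\boldsymbol e$.

Each change preserves (13).

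Write the $i$th block of $\boldsymbol y_k$ as $(y_{ki},\bar y_{ki})$, and put $p_k:=(1,x_k,t_k,y_{k1},\dots,y_{kr})$. Since $0\le y_{ki}\le N$, we have $|p_k|\le CN^2\le C\epsilon^{-n}$. Let $p(\theta):=\sum\theta_kp_k$ and $\bar y_i(\theta):=\sum\theta_k\bar y_{ki}$. For $w\in(0,\infty)^r$, define the symmetric matrix $\Gamma(w)$ by

$$p^{\mathsf T}\Gamma(w)p:=\min_{\theta\in\mathbb R^N}\Big\{|p-p(\theta)|^2+\sum_iw_i\|\bar y_i(\theta)\|^2\Big\}.$$

Its order is $n+2+r$, whatever the dimensions of the cones. Put $d:=\lceil(2n+4)\log_2(1/\epsilon)\rceil$ and $\delta:=2^{-d}$.

**Lemma 4** *Let $\tau$ be small, and let $\Gamma$ and $\Gamma'$ arise in this way from $f_\sigma$ and $f_{\sigma'}$, with the same $r$. If $\|\Gamma(w)-\Gamma'(w)\|\le\delta$ for all $w\in[\delta,1]^r$, then $\sigma=\sigma'$.*

*Proof* Mark the data of the second formulation with primes. Fix $k$, and put

$$F(\theta,w):=|p_k-p'(\theta)|^2+\sum_iw_i\big(\|\bar y_i'(\theta)\|^2-y_{ki}^2\big).$$

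Since $p_k^{\mathsf T}\Gamma(w)p_k\le\sum_iw_iy_{ki}^2$, we have $\min_\theta F(\theta,w)\le\delta|p_k|^2$ on the compact box $[\delta,1]^r$. The function $F$ is continuous, convex in $\theta$ and affine in $w$. By the minimax theorem [20], a single $\theta$ satisfies $F(\theta,w)\le2\delta|p_k|^2$ throughout the box.

Put $\beta:=\sqrt{3\delta}\,|p_k|\le C\epsilon^2$. Taking all weights equal to $\delta$ gives $|p_k-p'(\theta)|\le\beta$. Taking $w_i=1$ and the other weights equal to $\delta$ gives $\|\bar y_i'(\theta)\|\le y_{ki}+\beta$. Thus $\sum_l\theta_l\boldsymbol y_l'$ becomes $\succeq0$ when $2\beta\boldsymbol e$ is added to each block.

Accordingly, add $2\beta/N$ to every $\theta_l$, and rescale so that the entries sum to one. The new vector satisfies $\sum\theta_l\boldsymbol y'_l\succeq0$, and $\sum\theta_l(x_l,t_l')$ is within $C\epsilon^2$ of $(x_k,t_k)$. In particular, $\sum\theta_lx_l\in X'$. By (13),

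$$f_{\sigma'}(x_k)\le t_k+\epsilon+C\epsilon^2\le f_\sigma(x_k)+4\epsilon.$$

Exchanging the two formulations gives $\sigma_k=\sigma_k'$. □

**Lemma 5** *For small $\tau$, there is $\sigma$ such that every formulation within $\epsilon$ of $f_\sigma$ on $X'$ has more than*

$$r_*:=\Big\lfloor\Big(\frac ns-\frac1{\sqrt{\ln L}}\Big)\frac L{\ln L}\Big\rfloor$$

*cones, and has total dimension more than $d_*:=\lfloor\sqrt N/L\rfloor$.*

*Proof* Fix $w^0\in(0,1]^r$. Let $P$ be the orthogonal projection onto the finite-dimensional space of vectors $\big(p(\theta),(\sqrt{w_i^0}\,\bar y_i(\theta))_i\big)$. Let $\Delta$ vanish on the first component and multiply the $i$th Hilbert block by $\Delta_i:=w_i/w_i^0-1$. With $\zeta:=(p,0)$, completing the square gives

$$p^{\mathsf T}\Gamma(w)p=|p|^2-\big\langle(I+P\Delta P)^{-1}P\zeta,\ P\zeta\big\rangle.\tag{14}$$

First consider formulations with at most $r_*$ cones. By adding trivial cones, we may assume that $r=r_*$. Cover $[\delta,1]^r$ by $d^r$ dyadic boxes $\prod_i[w_i^0/2,w_i^0]$. On each box, $\|\Delta\|\le\frac12$.

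Truncating the Neumann series in (14) at degree $d+2$ changes $\Gamma$ by at most $\delta/4$. The result is a matrix polynomial in $\Delta_1,\dots,\Delta_r$. Its coefficients have entries bounded by $r^{d+2}$, and its number of monomials is at most

$$\binom{d+2+r}{r}\le\Big(\frac{e(d+2+r)}{r}\Big)^r=\exp\Big(O\Big(\frac{L\ln\ln L}{\ln L}\Big)\Big).$$

Rounding every coefficient entry to $O(L^2)$ bits causes a further error of at most $\delta/4$. Hence $\Gamma$ is determined within $\delta/2$ on $[\delta,1]^r$ by a binary string of length at most

$$CL^2(n+2+r)^2\,d^r\binom{d+2+r}{r}=\exp\Big(r\ln L+O\Big(\frac{L\ln\ln L}{\ln L}\Big)\Big)=o(N).$$

By Lemma 4, only $2^{o(N)}$ vectors $\sigma$ admit such a formulation.

Next consider formulations of total dimension at most $d_*$. There are at most $2^{d_*}$ lists of cone dimensions. Use (14) with $w^0=(1,\dots,1)$. On $[\delta,1]^r$ we have $\|(I+P\Delta P)^{-1}\|\le1/\delta$. Two formulations with the same list therefore satisfy

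$$\|\Gamma(w)-\Gamma'(w)\|\le4\delta^{-2}\|P-P'\|.$$

By Lemma 4, $\sigma$ is determined by the list and by $O(L)$ bits for each entry of $P$. This is $O(d_*^2L)=o(N)$ bits in total.

There are $2^N$ vectors $\sigma$, so one of them admits neither kind of formulation. □

**Theorem 2** *Let $n\ge1$, $\kappa>1$, and let $s\ge2$ be an integer. There is $f\in\mathcal F_\kappa$, with Lipschitz derivatives of order $s-1$, such that as $\epsilon\to0$,*

$$r(f,\epsilon)\ge\Big(\frac ns-o(1)\Big)\frac{\ln(1/\epsilon)}{\ln\ln(1/\epsilon)}.$$

*Moreover, every formulation within $\epsilon$ of $f$ on $X$ has total dimension at least $\epsilon^{-n/(2s)+o(1)}$.*

*Proof* For all large $i$, put $\tau_i:=2^{-i}$ and $\epsilon_i:=\Phi(0)\tau_i^s/5$. Choose disjoint cubes $X_i'\subset X$ whose sides are multiples of $\tau_i$ and lie between $i^{-2}$ and $2i^{-2}$. On each $X_i'$, add to $\frac{\kappa+1}{4}|x|^2$ the bumps selected by Lemma 5.

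The bumps have disjoint supports. The partial sums therefore belong to $\mathcal F_\kappa$, have uniformly bounded derivatives of order $s$, and converge in $C^{s-1}$. Let $f$ be their limit.

If $\epsilon_{i+1}<\epsilon\le\epsilon_i$, then a formulation within $\epsilon$ of $f$ on $X$ is within $\epsilon_i$ of the selected function on $X_i'$. Since $\ln(1/\epsilon)=\ln(1/\epsilon_i)+O(1)$, Lemma 5 gives both bounds. □

Theorem 1 and the case $s=2$ of Theorem 2 prove (2). The last statement of Theorem 2 also shows that large cones are necessary. With linear inequalities, or cones of any bounded dimension, the worst case requires at least $\epsilon^{-n/4+o(1)}$ of them.

## 8 Example

In this section, we apply Theorem 1 to a single-criterion variant of the regulator problem in [1]. The stages are coupled through the state, and the controls are constrained.

The first stage brings a system to the state $x\in X$ at time $t_1$. Scenario $k$ then occurs with probability $p_k$, and the system evolves by

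$$\dot\gamma(t)=W_k(t)\gamma(t)+T_k(t)u(t),\qquad\gamma(t_1)=x,\qquad t\in[t_1,t_2].$$

The matrix functions are continuous, with $\|W_k(t)\|,\|T_k(t)\|\le b$. The control must lie in a nonempty closed convex set $\mathcal U_k$ of square integrable functions. For example, $\mathcal U_k$ may impose the infinitely many constraints $|u(t)|\le1$. Given a square integrable target $\breve\gamma_k$, the recourse cost is

$$Q_k(x):=\min_{u\in\mathcal U_k}\frac12\int_{t_1}^{t_2}\big(|\gamma(t)-\breve\gamma_k(t)|^2+|u(t)|^2\big)\,dt.$$

Write $\gamma=\mathcal A_kx+\mathcal B_ku$. Gronwall's inequality gives constants $c_1,c_2>0$, depending only on $b$ and $t_2-t_1$, such that $\|\mathcal A_kx\|\ge c_1|x|$ and $\|\mathcal A_k\|,\|\mathcal B_k\|\le c_2$. Hence

$$\|\mathcal A_kx+\mathcal B_ku\|^2+\|u\|^2\ge\mu|x|^2,\qquad\mu:=c_1^2/(1+c_2^2).$$

It follows that $Q_k-\frac\mu2|x|^2$ is convex, being a partial minimum of a jointly convex function. Also, $Q_k-\frac12\|\mathcal A_kx\|^2$ is concave, being an infimum of affine functions. Thus $Q_k$ has a $c_2^2$-Lipschitz gradient, and

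$$\mu^{-1}\sum_kp_kQ_k\in\mathcal F_\kappa,\qquad\kappa=c_2^2/\mu.$$

By Theorem 1, the expected cost is within $\epsilon$ on $X$ of the value function of one program with $O(\ln(1/\epsilon)/\ln\ln(1/\epsilon))$ cones. The bound is uniform in $K$, the probabilities, the number of controls, and the sets $\mathcal U_k$.

## 9 Conclusions

For strongly convex functions with Lipschitz gradient in a fixed number of variables, the worst-case number of spin factors needed for accuracy $\epsilon$ has order $\ln(1/\epsilon)/\ln\ln(1/\epsilon)$. For expected recourse functions in this class, this number can replace the count $Kr_2$ at the price of an error $\epsilon$. Large dimension is necessary for the reduction, and infinite dimension does not improve its order.

The result has limitations. The construction uses $f$ throughout the cube, its cones have dimension $O(\epsilon^{-n/2})$, and its threshold $\epsilon_0$ is very small. It therefore does not give a fast algorithm. It shows instead how much of a problem's difficulty can be moved into the Newton systems, where a dimension-free iteration bound does not measure it. We claim no upper bound without the two curvature assumptions. We have also not determined the leading constant in (2), which lies between $n/2$ and $(n+1)^4/2$.

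## A Proof of Lemma 1

We may assume that $\omega>0$. Fix a ball $B(z,h)$, and put

$$h':=\min\{h,\ell\},\qquad\mu:=2\omega h'/\ell,\qquad\tilde v_i:=v_i-v_i(z).$$

On this ball, $\sup\|\tilde v_i\|\le\min\{\omega h/\ell,\,2\omega\}\le\mu$. Hence $\|\tilde v_i\|_{h'}\le\mu$. Define

$$U_i:=\big(\|\tilde v_i\|^2/\mu,\ \mu,\ \sqrt2\,\tilde v_i\big),\qquad V_i:=\big(\mu,\ \|\tilde v_i\|^2/\mu,\ -\sqrt2\,\tilde v_i\big).$$

Then $\langle U_i(x),V_i(y)\rangle=\|v_i(x)-v_i(y)\|^2$, and $\|U_i\|_{h'},\|V_i\|_{h'}\le3\mu$.

The maps $U:=\bigoplus a_iU_i$ and $V:=\bigoplus b_iV_i$ factor $E$ on the ball. They satisfy $\|U\|_{h'}\le6\sqrt{2k}\,\alpha\mu$ and $\|V\|_{h'}\le6\sqrt{2k}\,\beta\mu$. Therefore

$$h^{-2}\|U\|_h\|V\|_h\le(h')^{-2}\cdot72\,k\alpha\beta\mu^2=288\,k\alpha\beta\omega^2/\ell^2.\qquad\square$$
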